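# Information-Theoretic Decentralized Secure Aggregation over Asynchronous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the communication cost of information-theoretic decentralized secure aggregation (DSA) when delays are unbounded, so that a dropped user cannot be told from a slow one. There are $K$ users with pre-distributed keys who broadcast packets. At least $U$ users survive, and packets of the others may be lost on any link. Every survivor must obtain a sum of at least $U$ inputs, while a user colluding with up to $T$ others may learn only one such sum. For $2\le U\le K-1$ and $1\le T\le K-3$, with vanishing error and leakage, we show that a finite rate suffices if and only if $U>\max\{T+1,K-U\}$. The optimal number of symbols broadcast per user and per input symbol is then
$$R^*=1+\frac{1}{U-\max\{T+1,\;K-U\}}.$$
The converse covers nonlinear, randomized and interactive protocols whose number of packets is sublinear in the input length. The matching scheme is perfectly secure and never outputs a wrong sum. It selects the summed users with the help of random coins, and we show that such coins are necessary. For $U>T+1$, the least leakage of a zero-error protocol without them is exactly $\min\{T,K-U\}$ further sums, however much it communicates.

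## I. Introduction

Secure aggregation lets the participants in a distributed learning task add their local updates without disclosing them [1]. Since participants may fail, a useful protocol must tolerate user dropouts. Zhao and Sun [2] found the optimal two-round communication rates for this problem when a server collects the sum, and So et al. [3] gave an efficient construction based on coded masks. More recent work accounts for key distribution [4] and for interactive summation protocols [5].

In decentralized secure aggregation (DSA) there is no server, and every user decodes the sum [6]. Li, Zhang, Zhao, Yu and Caire [7] solved two-round DSA with dropouts. With at least $U$ survivors and at most $T$ colluders, their problem is feasible exactly when $U>T+1$, and the optimal rates of the two rounds are $1$ and $1/(U-T-1)$.

The model of [7] leaves one task of the server to the network. Rounds are synchronous and a broadcast reaches everyone or no one, so all users see the same surviving set. When delays are unpredictable, each user must proceed with whichever $U$ users it hears first. If two such sets differ by one user's input and both sums are released, that input is exposed. Moreover, a slow user may learn that a sum has already been released and that some of its contributors have since disappeared.

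Asynchrony has been treated in other settings. Buffered secure aggregation [8] keeps a server that fixes the summed set. Del Pozzo et al. [9] give an asynchronous protocol with several possibly Byzantine aggregators. General asynchronous secure computation, based on randomized agreement on a set of inputs, goes back to Ben-Or, Canetti and Goldreich [10]. To our knowledge, the optimal communication rate of asynchronous DSA has not been determined. We determine it here.

### A. Summary of Contributions

- We characterize feasibility and the optimal rate of asynchronous DSA for $2\le U\le K-1$ and $1\le T\le K-3$. The quantity $T+1$ in [7] is replaced by $\max\{T+1,K-U\}$.

- We give a scheme in which one coded packet per user both removes the masks and forwards data to users who missed it. The keys are those of [3], [7]. The use of polynomials that vanish at users lacking data comes from gradient coding [11]. The agreement routine is assembled from standard parts [12]–[15].

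- We prove a converse that imposes no round structure and allows any sublinear number of packets. It stops an execution just before the last input has been conveyed, and replaces that user by one who has not yet been heard.

- For $U>T+1$, we show that zero-error schemes without random selection have optimal leakage $\min\{T,K-U\}$. This is a quantitative privacy counterpart of the impossibility of deterministic consensus [16].

## II. Problem Statement

There are $K$ users, and we write $D=K-U$. User $k\in[K]$ holds an input $W_k\in\mathbb F_q^L$ and a finite-valued key $Z_k$. The inputs are independent and uniform. The keys may be arbitrarily correlated, contain all the randomness of the users, and are independent of $W=(W_1,\dots,W_K)$. The field is fixed and entropies are in $q$-ary units. For a set $\mathcal S$, let $W_{\mathcal S}=(W_k)_{k\in\mathcal S}$, define $Z_{\mathcal S}$ likewise, and put
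$$\Sigma_{\mathcal S}=\sum_{k\in\mathcal S}W_k .$$
A *coalition* is a set $\mathcal C$ of at most $T+1$ users, that is, one user and its colluders. All users follow the protocol.

**Packets:** At the start, and after each packet it receives, a user may broadcast any number of packets and may produce its single, irrevocable output. These actions are functions of its *state*, which consists of its input, its key, and the ordered list of received packets with their senders. In every execution, each user broadcasts at most $J$ packets, of total length at most $L_X$ symbols. As in [7], a broadcast is counted once.

**Schedules:** A *delivery* on the link $(k,v)$ hands user $v$ the oldest packet of $k$ that it has not yet received. The *transcript* $\Pi$ is the ordered record of all packets broadcast and all deliveries. A *schedule* is a rule that chooses the next delivery from the transcript so far. It may also use the inputs and keys of one coalition.

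A schedule ends by naming a set of at least $U$ *survivors*, between whom all packets have been delivered. The remaining users have dropped out, and their undelivered packets are lost. The users are not told who survives or when the schedule ends.

**Correctness:** An output is a pair $(\mathcal S,y)$. It is *valid* if $|\mathcal S|\ge U$ and $y=\Sigma_{\mathcal S}$. A scheme has error at most $\epsilon$ if, for every schedule,
$$\Pr(\text{every survivor outputs a valid pair})\ge 1-\epsilon. \tag{1}$$

**Security:** The view of a coalition is $V_{\mathcal C}=(\Pi,W_{\mathcal C},Z_{\mathcal C})$. Consider a coalition $\mathcal C$ and a schedule that uses no private data other than $(W_{\mathcal C},Z_{\mathcal C})$. A scheme has leakage at most $\Lambda$ if, for every such pair, there is a random set $\mathcal S$ with $|\mathcal S|\ge U$ such that
$$I(W;\mathcal S\mid W_{\mathcal C})=0,\qquad I(W;V_{\mathcal C}\mid \mathcal S,\Sigma_{\mathcal S},W_{\mathcal C})\le\Lambda L. \tag{2}$$
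The scheme is *perfectly secure* if $\Lambda=0$.

*Remark 1 (Undelivered Packets):* The transcript contains packets that were never delivered. This is the delayed message assumption of [2], [7].

**Rates:** A rate $R$ is achievable if there is a sequence of schemes with
$$L\to\infty,\qquad \limsup \frac{L_X}{L}\le R,\qquad \frac JL\to0,\qquad \epsilon\to0,\qquad \Lambda\to0 .$$
The condition on $J$ ensures that packet order, senders and lengths, which are not charged, carry $o(L)$ symbols of information. The optimal rate $R^*$ is the infimum of the achievable rates, and $R^*=\infty$ if there are none.

A scheme is *coin-free* if the sequence of links on which deliveries occur determines the number and lengths of the packets, the moments of output, and the output sets. Such a scheme may use arbitrary keys to mask data, but inputs and keys do not steer the execution.

## III. Main Results

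**Theorem 1.** *Let $2\le U\le K-1$ and $1\le T\le K-3$, and put $M=\max\{T+1,K-U\}$. Then*
$$R^*=\begin{cases}\infty & \text{if } U\le M,\\[2pt] 1+\dfrac1{U-M} & \text{if } U>M.\end{cases}$$
*In the second case, $R^*$ is achieved by perfectly secure schemes that never produce an invalid output.*

**Theorem 2.** *Let $T\ge1$ and $T+1<U\le K-1$, and allow $L$, $L_X$ and $J$ to be arbitrary finite numbers.*

*(a) The least leakage of a coin-free scheme with zero error is $\min\{T,K-U\}$.*

*(b) No scheme, coin-free or not, has both zero error and perfect security.*

Theorem 1 is proved in Sections IV and V, and Theorem 2 in Section VI. We note three consequences.

*1) Feasibility:* The condition $U>T+1$ of [7] remains necessary under interaction. Asynchrony adds the condition that a majority survives.

*2) Optimal Rate:* The rate equals the total synchronous rate of [7] when $K-U\le T+1$. Beyond that point it is larger and depends on $K$. For $K=100$, $U=55$ and $T=5$, the excess over rate one grows from $1/49$ to $1/10$. The quantity $1/(K-2D)$ is familiar as the fragment size in asynchronous dispersal [17]. Theorem 1 shows that this cost must be paid on top of the input itself, but that it overlaps completely with the cost of unmasking.

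*3) Role of Randomness:* In [7], zero error and vanishing error lead to the same rates. Here perfect security is impossible with zero error, while allowing a vanishing probability of no output makes it possible.

## IV. Achievability Proof of Theorem 1

We first show the coding idea in a small case and then give the general scheme.

### A. Example 1: $K=5$, $U=3$, $T=1$

Let $q=7$ and $L=1$. For each $j$, let $Q_j$ be a uniformly random polynomial of degree at most two, and let $N_j$ be its coefficient of $x^2$. User $k$ holds $N_k$ and $Q_1(k),\dots,Q_5(k)$, and broadcasts $X_k=W_k+N_k$.

Suppose the users agree to sum inputs 1, 2 and 3, knowing only that users 1, 2 and 3 hold $X_1,X_2,X_3$. User $k$ broadcasts
$$Y_k=(X_1+X_2+X_3)(k-4)(k-5)-(Q_1+Q_2+Q_3)(k).$$
Users 4 and 5 can compute their packets without any $X_j$.

Now let users 1 and 2 drop out, with none of their packets reaching users 4 and 5. The $Y_k$ are values of one quadratic, and its leading coefficient is
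$$\tfrac12(Y_3-2Y_4+Y_5)=W_1+W_2+W_3 .$$
Thus $Y_3$ both forwards the missing data and helps to unmask it. Apart from control packets, each user sends two symbols.

### B. General Scheme for Arbitrary $K,U,T$

Assume $U>M$. Then $2U>K$, so any two sets of $U$ users intersect.

Let $\mathbb F=\mathbb F_{q^s}$ contain distinct elements $\alpha_1,\dots,\alpha_K$. Take $L=sb(U-M)$ and view each input as $U-M$ elements of $\mathbb F^b$. We use polynomials of degree less than $U$ with coefficients in $\mathbb F^b$. The *head* of such a polynomial is the list of its coefficients of $x^M,\dots,x^{U-1}$.

For a set $\mathcal B$ of $M$ users and a head $a$, let $P_{\mathcal B}[a]$ be the polynomial with head $a$ satisfying
$$P_{\mathcal B}[a](\alpha_k)=0,\qquad k\in\mathcal B. \tag{3}$$
Interpolation determines its $M$ lower coefficients uniquely, and $P_{\mathcal B}[a]$ is linear in $a$.

**Keys:** Let $Q_1,\dots,Q_K$ be independent uniform polynomials with heads $N_1,\dots,N_K$, and put $Q_{\mathcal S}=\sum_{j\in\mathcal S}Q_j$. User $k$ receives $N_k$ and $(Q_j(\alpha_k))_{j\in[K]}$.

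Let $\lambda_1,\dots,\lambda_n$ be independent uniform elements of $[K]$, called *coins*. Each coin is independently Shamir-shared [18], so that any $U$ shares determine it and any $U-1$ shares are independent of it. Each user receives one share of each coin.

**Masking:** User $k$ broadcasts $X_k=W_k+N_k$. At the start, and whenever it receives another $X_j$, it announces which masked inputs it holds.

A *proposal* is a pair $(\mathcal S,\mathcal B)$ with $|\mathcal S|=U$ and $|\mathcal B|=M$, such that every user outside $\mathcal B$ has announced that it holds $X_j$ for all $j\in\mathcal S$. As soon as user $k$ knows a proposal, it stores one as $e_k$ and begins the selection.

**Selection:** This routine combines Rabin's shared coin [12], the common-core argument [13], and the two-step commit rule of [14], [15]. In an *exchange*, a user broadcasts one labeled packet and waits until it can collect that exchange's packets from $U$ users, including itself. Packets that arrive early are buffered. Each user performs phases $p=1,\dots,n$ of seven exchanges.

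- *Exchanges 1–4.* It first broadcasts $(k,e_k)$. In each of the next three exchanges, it broadcasts all pairs that it collected in the preceding exchange.
- *Exchange 5.* It broadcasts its share of $\lambda_p$ and reconstructs $\lambda_p$. If it collected a pair $(\lambda_p,e)$ in exchange 4, it sets $e_k=e$.
- *Exchange 6.* It broadcasts $e_k$.
- *Exchange 7.* It broadcasts $e$ if all values collected in exchange 6 equal $e$, and $\perp$ otherwise. If it then collects some $e\ne\perp$, it sets $e_k=e$. If all $U$ collected values equal this $e$, it *commits* to $e$.

**Unmasking:** When user $k$ first commits, say to $(\mathcal S,\mathcal B)$, it broadcasts this pair together with
$$Y_k=P_{\mathcal B}\Big[\sum_{j\in\mathcal S}X_j\Big](\alpha_k)-Q_{\mathcal S}(\alpha_k). \tag{4}$$
A user outside $\mathcal B$ holds the required $X_j$. For a user in $\mathcal B$, the first term is zero by (3). The user continues with the remaining phases.

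**Lemma 1.** *All commitments in an execution are to the same proposal. For every schedule, all survivors commit with probability at least $1-(D/K)^n$.*

*Proof:* Every stored value is some user's initial proposal. Since sets of size $U$ intersect, the values other than $\perp$ sent in exchange 7 of a phase are equal. Consider the first phase in which some user commits, say to $e$. Then $U$ users sent $e$ in exchange 7, so every user completing this phase stores $e$. No other value occurs in later phases.

Every survivor eventually knows a proposal: one can take any $U$ survivors as $\mathcal S$, and any $M$ users including all dropouts as $\mathcal B$. By induction, every survivor completes every exchange.

Consider the first moment at which a user completes exchange 4 of phase $p$. Let $\mathcal G_i$ be the set of users that have broadcast in exchange $i$ of this phase by then. We have $\mathcal G_2\supseteq\mathcal G_3\supseteq\mathcal G_4$ and $|\mathcal G_4|\ge U$.

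In exchange 2, each member of $\mathcal G_3$ missed at most $D$ members of $\mathcal G_2$. Hence some $v\in\mathcal G_2$ was missed by at most $D|\mathcal G_3|/|\mathcal G_2|<U$ members of $\mathcal G_3$. Each member of $\mathcal G_4$ has therefore collected, in exchange 3, the $U$ pairs sent by $v$ in exchange 2. Every user that ever completes exchange 4 hears a member of $\mathcal G_4$, and so also collects these pairs.

Fix the inputs, all keys other than the shares of $\lambda_p$, and the at most $T+1<U$ shares of $\lambda_p$ known to the schedule. This fixes the execution up to the moment considered and leaves $\lambda_p$ uniform. With probability $U/K$, it is the index of one of the $U$ pairs above. In that case all users enter exchange 6 with the same value, and all survivors commit. The conditioning includes the outcome of this trial in all earlier phases, so the bound follows. ∎

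*Rate:* Each user sends $X_k$, at most one $Y_k$, and at most $K+7n$ control packets. For fixed $K$ and $q$,
$$L_X\le L+\frac{L}{U-M}+O(n\log n).$$
Taking $n=\lfloor\sqrt L\rfloor$ gives the claimed rate, with $J/L\to0$.

*Correctness:* By Lemma 1, all $Y_k$ are values of one polynomial of degree less than $U$. Its head is $\sum_{j\in\mathcal S}(X_j-N_j)=\Sigma_{\mathcal S}$. A user holding $U$ of these values interpolates and outputs $(\mathcal S,\Sigma_{\mathcal S})$. No output is invalid, and $\epsilon\le(D/K)^n$.

*Security:* We prove a slightly more general statement, which is also needed in Section VI. An *answer for $\mathcal S$* is a packet of a user $k$, labeled by a set $\mathcal S$ of size $U$, whose value is $\pm Q_{\mathcal S}(\alpha_k)$ plus a function of its label and the masked inputs.

**Lemma 2.** *Use the above keys and masked inputs with any $M$ such that $T+1\le M<U$. Suppose that everything the users broadcast, except the values of answers, is determined by the masked inputs, the coin shares and the order of deliveries. If at most $h\ge1$ sets are answered in any execution, then the leakage is at most $h-1$.*

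*Proof:* Fix a coalition $\mathcal C$, a schedule, and a set $\mathcal B'\supseteq\mathcal C$ of size $M$. Let $\mathcal S$ be the first set answered, or $[K]$ if there is none.

Fix a value $\nu$ of the view. Let $d=(d_1,\dots,d_K)$ vanish on $\mathcal C$ and sum to zero over $\mathcal S$ and over every set answered in $\nu$. Apply the translation
$$W_j\mapsto W_j+d_j,\qquad Q_j\mapsto Q_j-P_{\mathcal B'}[d_j]. \tag{5}$$
It preserves the distribution of inputs and keys. It leaves unchanged every $X_j$, the data $(W_{\mathcal C},Z_{\mathcal C})$, and $Q_{\mathcal S'}$ for every answered set $\mathcal S'$. By induction along the execution, it preserves the event $V_{\mathcal C}=\nu$.

Given the view and $\Sigma_{\mathcal S}$, the distribution of $W$ is therefore invariant under a subspace of dimension at least $(K-|\mathcal C|-h)L$. Since $\mathcal S\not\subseteq\mathcal C$,
$$I(W;V_{\mathcal C}\mid\mathcal S,\Sigma_{\mathcal S},W_{\mathcal C})\le(K-|\mathcal C|-1)L-(K-|\mathcal C|-h)L=(h-1)L.$$

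Finally, cut the view off after the label of the first answer and before its value. For this shorter view, (5) applies to every $d$ vanishing on $\mathcal C$. Hence $I(W;\mathcal S\mid W_{\mathcal C})=0$. ∎

By Lemma 1 our scheme has $h=1$, so it is perfectly secure.

## V. Converse Proof of Theorem 1

Fix a sequence of schemes achieving a finite rate $R$. We write "w.h.p." for "with probability tending to one". The schedules below use no private data. We run them on the same inputs and keys, so that their executions can be compared.

By (2), $I(W;\mathcal S,\Sigma_{\mathcal S}\mid W_{\mathcal C})\le L$, and thus
$$I(W;V_{\mathcal C}\mid W_{\mathcal C})\le(1+\Lambda)L. \tag{6}$$

The *shape* of an execution, or of an initial part of one, is its transcript with the packet contents erased and their lengths kept. There are at most $K^2J$ broadcasts and deliveries, of $K^2$ kinds in total. The number of shapes is therefore at most
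$$(K^2+1)^{K^2J}\binom{L_X+J}{J}^{K}=:q^{\gamma L},\qquad \gamma\to0. \tag{7}$$
We repeatedly use the following fact. The states of a set $\mathcal G$ of users are determined by $(W_{\mathcal G},Z_{\mathcal G})$, the shape, and the contents of the packets that $\mathcal G$ has received from outside.

Fix $\delta\in(0,1)$. Call a user *spent* once those of its packets that have reached at least one other user total more than $(1-\delta)L$ symbols.

**Lemma 3.** *Under any schedule, w.h.p. the set in every valid output contains only the outputting user and users who are spent at that moment.*

*Proof:* Fix $u\ne k$, all keys, and all inputs except $W_k$. While $k$ is not spent, the output of $u$ is determined by a shape and at most $(1-\delta)L$ symbols from $k$. Each possible output whose set contains $k$ is valid for only one value of $W_k$. A valid output of this kind thus has probability at most $q^{(\gamma-\delta)L}$. Take a union bound over $u$ and $k$. ∎

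**Lemma 4.** *Fix $\eta>0$, a schedule and a coalition $\mathcal C$. Suppose that the view determines a pair $(\mathcal S_0,y_0)$ which w.h.p. is valid with $\mathcal S_0\not\subseteq\mathcal C$. Suppose that it also determines a list of at most $q^{(1-\eta)L}$ pairs. Then w.h.p. every valid pair $(\mathcal S,y)$ in the list satisfies*
$$\mathcal S\setminus\mathcal C\in\{\emptyset,\ \mathcal S_0\setminus\mathcal C\}.$$

*Proof:* Let $E_0$ be the event that $(\mathcal S_0,y_0)$ is valid and $\mathcal S_0\not\subseteq\mathcal C$. Let $E_1\subseteq E_0$ be the event that, in addition, the conclusion fails. Put $m=K-|\mathcal C|$.

Given the view, $W$ has at most $q^{mL}$ possible values, and at most $q^{(m-1)L}$ on $E_0$. Two distinct nonzero $0/1$ vectors are linearly independent over every field. Hence $W$ has at most $q^{(1-\eta)L}q^{(m-2)L}$ possible values on $E_1$. Conditioning on which of the three cases holds gives
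$$H(W\mid V_{\mathcal C})\le\log_q3+\big(m-\Pr(E_0)-\eta\Pr(E_1)\big)L.$$
By (6), $\Pr(E_0)+\eta\Pr(E_1)\le1+o(1)$, so $\Pr(E_1)\to0$. ∎

To *run* a set $\mathcal G$ means to deliver repeatedly on the lexicographically first link inside $\mathcal G$ that has a pending packet, until there is none. If $|\mathcal G|\ge U$, a schedule may then end with survivors $\mathcal G$. By (1) and Lemma 3,
$$\text{if a $U$-set $\mathcal G$ is run from the start, w.h.p. all its members output }(\mathcal G,\Sigma_{\mathcal G}). \tag{8}$$
Let $\mathcal A=[U]$, and let $\sigma_0$ be the schedule that runs $\mathcal A$ from the start.

### A. Infeasibility Proof When $U\le K-U$

Run $\mathcal A$, and then run $\mathcal G=\{U+1,\dots,2U\}$. Neither set hears the other, so (8) applies to both. W.h.p. the coalition $\{1,U+1\}$ holds $\Sigma_{\mathcal A}$ and $\Sigma_{\mathcal G}$. Since $U\ge2$, the two sets are nonempty and distinct outside this coalition. This contradicts Lemma 4.

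### B. Infeasibility Proof When $U\le T+1$

We use a hybrid argument in the spirit of Cleve [19]. Let $\tau_0$ be the moment before the first delivery of $\sigma_0$. Let $\tau_{i+1}$ be the moment just after the first delivery whose response brings the total length broadcast since $\tau_i$ above $L/2$. If there is no such delivery, let $\tau_{i+1}$ be the end of $\sigma_0$. Since $L_X=O(L)$, there is a constant $i_{\max}$ such that $\tau_{i_{\max}}$ is always the end of $\sigma_0$.

Let $\sigma(i,\mathcal G)$ follow $\sigma_0$ until $\tau_i$ and then run $\mathcal G$. We claim that, for every $i\le i_{\max}$ and every $U$-set $\mathcal G$, w.h.p. all members of $\mathcal G$ output $(\mathcal G,\Sigma_{\mathcal G})$ under $\sigma(i,\mathcal G)$. For $i=0$ this is (8).

Assume the claim for $i$. Fix a $U$-set $\mathcal G$, which is a coalition because $U\le T+1$. For $j\notin\mathcal G$, form $\mathcal G_j$ by replacing one member of $\mathcal G$ by $j$. Under $\sigma(i,\mathcal G_j)$, a member of $\mathcal G\cap\mathcal G_j$ w.h.p. outputs $(\mathcal G_j,\Sigma_{\mathcal G_j})$.

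From its view under this schedule, the coalition can list candidates for its outputs under $\sigma(i+1,\mathcal G)$. It knows all packets broadcast by $\tau_i$. It guesses the shape, and the at most $L/2$ symbols broadcast between $\tau_i$ and the last delivery before $\tau_{i+1}$. The response to that last delivery either comes from $\mathcal G$ or never reaches $\mathcal G$. The resulting list has at most $Uq^{(\gamma+1/2)L}$ entries and contains the true outputs.

By (1) and Lemma 4, w.h.p. each of these outputs is valid and its set lies in $\mathcal G\cup\{j\}$. There are at least two choices of $j$, since $U\le T+1\le K-2$. Hence each set lies in $\mathcal G$, and so equals $\mathcal G$. This proves the claim.

Finally take $i=i_{\max}$ and a $U$-set $\mathcal G\ne\mathcal A$ containing user 1. By (8), user 1 has w.h.p. already output the set $\mathcal A$. This contradicts the claim.

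### C. Example 2: $K=7$, $U=4$, $T=1$

We illustrate the rate bound before proving it. Let users 1–4 communicate alone. Each must send about $L$ symbols. Freeze the last of them, say user 4, just before it is spent, and admit user 5 instead. Users 1, 2, 3 and 5 must now compute their own sum.

Next let users 2, 3 and 5 drop out. User 4 must obtain a sum that also contains $W_5$, since otherwise users 1 and 4 together hold two independent sums. Among the survivors, only user 1 knows anything about $W_5$, and it had sent about $L$ symbols before hearing user 5. It must send about $L$ more, which suggests $R\ge2$.

### D. Converse for $R\ge1+\frac1{U-T-1}$ When $U>M$

By (8) and Lemma 3, w.h.p. all members of $\mathcal A$ become spent under $\sigma_0$. They do so one at a time. After renaming them, the event $E$ that all become spent and user $U$ is the last satisfies
$$\Pr(E)\ge 1/U-o(1).$$
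On $E$, let $\tau$ be the moment just before the delivery that would make user $U$ spent. A schedule can recognize this moment from the packet lengths.

Put $\mathcal A'=[U-1]\cup\{U+1\}$. Let $\sigma_1$ agree with $\sigma_0$, except that on $E$ it runs $\mathcal A'$ from time $\tau$ onward. In that case no user outside $\mathcal A'$ becomes spent. By (1) and Lemma 3, except with vanishing probability,
$$\text{on $E$, all members of $\mathcal A'$ output $(\mathcal A',\Sigma_{\mathcal A'})$ under $\sigma_1$.} \tag{9}$$
The users in $[U-1]$ are spent at time $\tau$. Under any continuation, each of them can broadcast at most $\beta L$ further symbols, where
$$\beta=L_X/L-1+\delta. \tag{10}$$

Let $\mathcal C=[T]\cup\{U+1\}$ and $\mathcal H=\{T+1,\dots,U-1\}$. Under $\sigma_0$, this coalition w.h.p. holds $(\mathcal A,\Sigma_{\mathcal A})$. On $E$, it can also list candidates for its output under $\sigma_1$, by guessing the shape and the packets that $\mathcal H$ broadcasts after $\tau$. This list has at most $q^{(\gamma+(U-T-1)\beta)L}$ entries. By (9), it contains $(\mathcal A',\Sigma_{\mathcal A'})$ with probability at least $1/U-o(1)$.

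The sets $\mathcal A'\setminus\mathcal C=\mathcal H$ and $\mathcal A\setminus\mathcal C=\mathcal H\cup\{U\}$ are nonempty and distinct. Lemma 4 therefore forces
$$(U-T-1)(R-1+\delta)\ge1.$$
Letting $\delta\to0$ proves the bound.

### E. Converse for $R\ge1+\frac1{U-D}$ When $U>M$

Let $\mathcal H'=[U-D]$ and $\mathcal B=[K]\setminus\mathcal A'$. These sets are disjoint, their union has size $U$, and user $U$ belongs to $\mathcal B$. Let $\sigma_2$ follow $\sigma_1$ to its end and then, on $E$, run $\mathcal H'\cup\mathcal B$.

User 1 survives in $\sigma_1$, so its output is w.h.p. valid. Apply Lemma 4 under $\sigma_2$ to the coalition $\{1,U\}$, with user 1's output as $(\mathcal S_0,y_0)$ and user $U$'s output as the list. Since $U>T+1\ge2$, no valid set lies inside this coalition. By (1) and (9), the event
$$E'=E\cap\{\text{user $U$ outputs a valid pair whose set contains }U+1\}$$
has probability at least $1/U-o(1)$.

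Now fix all keys and all inputs except $W_{U+1}$. This determines whether $E$ occurs, as well as all deliveries up to $\tau$ and all packets broadcast by $\mathcal A$ up to $\tau$. After $\tau$, the users in $\mathcal B$ receive outside packets only from $\mathcal H'\subseteq[U-1]$. By (7) and (10), user $U$ has at most $q^{(\gamma+(U-D)\beta)L}$ possible outputs on $E$. Each output whose set contains $U+1$ is valid for only one value of $W_{U+1}$. Therefore
$$1/U-o(1)\le\Pr(E')\le q^{(\gamma+(U-D)\beta-1)L}.$$
This gives $(U-D)(R-1+\delta)\ge1$. Letting $\delta\to0$ and combining with Section V-D completes the proof of Theorem 1. ∎

## VI. Proof of Theorem 2

### A. Achievability

Use the keys of Section IV with $M=T+1$ and no coins. Each user broadcasts $X_k$. Let $\mathcal S_u$ index the first $U$ masked inputs held by user $u$, including its own.

*Leakage $D$:* As in Chaudhuri's set agreement protocol [20], only the users $u\in[D+1]$ make a request. It consists of $\mathcal S_u$ and $\sum_{j\in\mathcal S_u}X_j$. Every user $k$ answers every request it holds with $Q_{\mathcal S_u}(\alpha_k)$. A user decodes as soon as it holds a request and $U$ answers to it. Some requester survives, so there is no error. Lemma 2 applies with $h=D+1$.

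*Leakage $T$:* Now every user $u$ makes a request and decodes only its own sum. The answer of $k$ to $u$ is encrypted with a one-time pad known only to these two users.

In the proof of Lemma 2, count as answered only the at most $T+1$ sets requested by members of $\mathcal C$. An answer from $k\in\mathcal C$ is unchanged by (5), because $P_{\mathcal B'}[d_j](\alpha_k)=0$. If $k,u\notin\mathcal C$, translate their pad so that it cancels the change in the answer. The proof then applies with $h=T+1$.

Both schemes are coin-free, so leakage $\min\{T,D\}$ is achievable.

### B. Converse

Let $\ell=\min\{T,D\}$ and fix a coalition $\mathcal C$ of size $\ell+1$. We find an execution in which its members output $\ell+1$ sums that are linearly independent given $W_{\mathcal C}$.

The argument is related to the topological lower bounds for set agreement [21]–[23]. It uses a chain of executions as in [24] and a product of chains as in [25]. Those bounds produce distinct decisions, whereas we need independence outside the coalition, and our only boundary condition is that an unheard user cannot be summed. The next lemma is adapted to this situation.

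**Lemma 5.** *Let $m>\ell\ge1$ and $N\ge1$. Let $\mathcal X$ be the set of points of $\{0,\dots,N\}^m$ with at most $\ell$ nonzero coordinates. Suppose that $c:\mathcal X\to[m]$ satisfies $c(x)\ne j$ whenever $x_j=N$. Then some unit cube with all its vertices in $\mathcal X$ carries at least $\ell+1$ colors.*

*Proof:* Suppose not. Let $\Delta$ be the probability simplex in $\mathbb R^m$. Map each $x\in\mathcal X$ to vertex $c(x)$ of $\Delta$, and extend this map multilinearly on unit cubes. The result is a continuous map $g$ on the points of $[0,N]^m$ with at most $\ell$ nonzero coordinates. Each $g(x)$ has at most $\ell$ nonzero coordinates, and $g_j(x)=0$ if $x_j=N$.

For $\xi\in\Delta$, let $\mu$ be its $(\ell+1)$-th smallest coordinate. If $\mu>0$, put
$$a_j=(\xi_j-\mu)^+,\qquad x_j=N(1-\xi_j/\mu)^+,\qquad \Phi(\xi)=a+\Big(1-\sum_ja_j\Big)g(x).$$
Here $x$ has at most $\ell$ nonzero coordinates. If $\mu=0$, put $\Phi(\xi)=a=\xi$. Since $0\le1-\sum_ja_j\le m\mu$, the map $\Phi:\Delta\to\Delta$ is continuous.

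The vector $a$ has at most $m-\ell-1$ nonzero coordinates, so $\Phi$ maps all of $\Delta$ into its boundary. Also, $\xi_j=0$ implies $\Phi_j(\xi)=0$. Thus $\Phi$ maps every face into itself, and its restriction to the boundary is homotopic to the identity along straight lines. The boundary sphere would then be contractible, which is false. ∎

Fix a zero-error scheme and put $r=K^2J+1$. A *pattern* $F$ is a set of triples $(k,v,i)$ with $k\ne v$ and $i\in[r]$. It defines a schedule with $r$ rounds. In round $i$, for each $(k,v,i)\in F$ in lexicographic order, deliver to $v$ all pending packets that $k$ broadcast before this round. After round $r$, run $[K]$.

User $k$ is *slow* in round $i$ if some triple $(k,v,i)$ is missing. It is *mute from round $i$* if all its outgoing triples in rounds $i,\dots,r$ are missing. Two patterns are *adjacent* if they differ in a single triple $(k,v,i)$ and $v$ is mute from round $i+1$ in both.

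**Lemma 6.** *For every user $j$, there is a path $F^j_0,\dots,F^j_N$ of adjacent patterns, each with at most one slow user per round, such that $F^j_0$ contains all triples and $j$ is mute from round 1 in $F^j_N$. The length $N$ can be taken independent of $j$.*

*Proof:* Let $G[k,i]$ be obtained from a pattern $G$ by making $k$ mute from round $i$. We prove the following by downward induction on $i$. If $G$ contains all triples of rounds $i,\dots,r$, then a path joins $G$ to $G[k,i]$ without altering earlier rounds and with at most one slow user in each round from $i$ on.

For $i=r+1$ there is nothing to prove. For $i\le r$, remove the triples $(k,v,i)$ one at a time. Let $G'$ and $G''$ be the patterns before and after one removal. By induction, $G'$ is joined to $G'[v,i+1]$, and $G''$ is joined to $G''[v,i+1]$. These two endpoints are adjacent, so $G'$ is joined to $G''$. Only $k$ is slow in round i along the way. After all removals, apply the induction hypothesis to make $k$ mute from round $i+1$.

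The case $i=1$ gives the path for one user, and renaming users gives the others. ∎

Index the coordinates of $\mathcal X$ by the $m=K-\ell-1$ users outside $\mathcal C$. Since $U\ge\ell+2$, we have $m\ge D+1>\ell$. For $x\in\mathcal X$, put
$$F(x)=\bigcap_{j\notin\mathcal C}F^j_{x_j}.$$
This pattern has at most $\ell$ slow users per round.

*Coloring:* Fix values of the inputs and keys that have positive probability. There are fewer than $r$ deliveries, so the execution of $F(x)$ has a first round $i(x)$ without any delivery. At least $K-\ell\ge U$ users are not slow in that round, and no packets are pending between them. A schedule could end there with these users as survivors. By zero error, they all have valid outputs at the start of round $i(x)$.

One of them, say $u(x)$, belongs to $\mathcal C$. Let $\mathcal S(x)$ be its output set. Since $U>|\mathcal C|$, we may define
$$c(x)=\min\big(\mathcal S(x)\setminus\mathcal C\big).$$
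If $x_j=N$, then no packet of $j$ is delivered in the $r$ rounds. Changing $W_j$ then affects neither $i(x)$ nor the output of $u(x)$, so $j\notin\mathcal S(x)$. Lemma 5 now gives a unit cube with at least $\ell+1$ colors.

*A single execution:* Call a triple *variable* if it belongs to some but not all patterns of this cube. If $(k,v,i)$ is variable, then $v$ is mute from round $i+1$ throughout the cube.

We claim that a user with no incoming variable triple before round $i$ has the same state at the start of round $i$ throughout the cube. This follows by induction on $i$. The user hears the same senders in round $i-1$. These senders are not mute in that round, so they have no incoming variable triple before round $i-1$. Their states at its start, and hence their packets, are the same.

The user $u(x)$ is not slow in round $i(x)$ of $F(x)$, so it has no incoming variable triple before that round. It therefore produces the same output under every pattern of the cube. Under any one of these patterns, the members of $\mathcal C$ thus hold valid sums over sets of $\ell+1$ distinct colors. Outside $\mathcal C$, the indicator vectors of these sets have distinct leading positions, so they are linearly independent.

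*Leakage:* In a coin-free scheme, the same sets are output under this pattern for all inputs and keys. Hence $I(W;V_{\mathcal C}\mid W_{\mathcal C})\ge(\ell+1)L$, and (6) gives $\Lambda\ge\ell$. This proves (a).

In an arbitrary zero-error scheme, all users survive under this schedule, so the coalition always holds one nontrivial sum. With positive probability it holds $\ell+1\ge2$ independent sums, and its view tells it when this happens. Hence $I(W;V_{\mathcal C}\mid W_{\mathcal C})>L$, and (6) gives $\Lambda>0$. This proves (b). ∎

## VII. Conclusion

For $2\le U\le K-1$ and $1\le T\le K-3$, we determined the feasibility threshold and the optimal rate of asynchronous DSA among protocols with sublinearly many packets. Both are governed by the larger of the coalition size and the number of dropouts. In the feasible regime, perfect security requires random selection and a positive, though vanishing, probability of failure. Zero-error protocols without random selection have optimal leakage $\min\{T,K-U\}$.

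The case $T=0$, in which different users may safely decode different sums, is not covered by Theorem 1. Its optimal rate, the least key size needed to attain $R^*$, and the effect of users who deviate from the protocol are left open.
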